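# Representation Learning for General-sum Markov Games with Exogenous Noise Takes $(1/\varepsilon)^{\Theta(H)}$ Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general-sum Markov games whose observations mix a small latent state with exogenous noise, a temporally correlated process that neither affects nor is affected by the play. The learner has a class of decoders that contains the true decoder of the latent state, but no model of the noise. We prove that learning an $\varepsilon$-approximate Markov equilibrium (NE, CE or CCE) requires $(1/\varepsilon)^{\Omega(H)}$ episodes, where $H$ is the horizon. This holds with two players, two actions each, eight latent states, a known latent game, and only two candidate decoders. We give an algorithm that matches the bound up to the constant in the exponent when $\varepsilon\le 1/H$. We then identify the cause of the hardness. General-sum games become learnable with polynomially many samples if the learner can reset to visited states. Zero-sum games are learnable without resets, with a number of episodes polynomial in all parameters including the number of decoders. The main technical step is to construct a noise process under which a true and a false decoder produce exactly exchangeable trajectories.

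## 1 Introduction

Representation learning offers multi-agent reinforcement learning (MARL) a simple way to handle high-dimensional observations: learn a compact state, then solve the small game on that state. Ni et al. (2022) proved that this works for general-sum Markov games with low-rank transitions, and proposed going beyond the low-rank structure as future work.

Their guarantees require a function class that captures everything in an observation that helps to predict the next one. Real observations contain much that is predictable and irrelevant, such as weather, distant traffic or a video playing in the background. In single-agent RL this is modeled by the exogenous block MDP (Efroni et al., 2022a), where the function class describes only the relevant state.

A single agent can cope with such a class in several ways. With few candidate decoders, it can try each of them. With arbitrarily many, importance sampling succeeds at the rate $A^H/\varepsilon^2$ (Kearns et al., 1999). If the transitions also have low rank, polynomially many episodes suffice (Jiang et al., 2017). This raises the following question:

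> *Can the players of a general-sum Markov game learn an equilibrium efficiently when their function class describes only the part of the observation that matters for the game?*

The answer is no. Our contributions are as follows.

1. We prove that $\varepsilon^{-(H-1)/60}$ episodes are necessary for every $\varepsilon$ below an absolute constant, even with two players and two decoders (Theorem 4.1). Uniformly random play already covers the hard instances, so exploration is not the obstacle. The instances are also block Markov games, so all three single-agent guarantees above fail for general-sum games.
2. We give an algorithm that learns a Markov NE, CE or CCE in every exogenous block Markov game from $(ZAMH/\varepsilon)^{O(H)}\log(2|\Psi|)$ episodes (Theorem 4.2). Here $Z$ is the number of latent states, $A$ the number of joint actions, $M$ the number of players and $\Psi$ the decoder class. The optimal exponent of $1/\varepsilon$ is therefore linear in $H$.
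3. With resets, we give an algorithm that uses $\mathrm{poly}(Z,A,M,H,\log|\Psi|,1/\varepsilon)$ samples, whatever the rank of the transitions (Theorem 4.3).
4. For two-player zero-sum games, we give an algorithm without resets that uses $\mathrm{poly}(Z,A,H,|\Psi|,1/\varepsilon)$ episodes (Theorem 4.4). Thus general-sum games are exponentially harder than zero-sum games with the same number of players.

### 1.1 Related Works

**Markov games.** In tabular games, Markov equilibria are learnable at the rate $\varepsilon^{-2}$ in both the zero-sum and the general-sum case (Liu et al., 2021). Known obstacles for general-sum games include the computation of stationary equilibria (Daskalakis et al., 2023) and independent no-regret learning (Foster et al., 2023a). Foster et al. (2023b) separate single-agent from multi-agent learning in an abstract decision-making framework. Our lower bound is statistical, allows a centralized learner, and uses a game solvable by backward induction.

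**MARL with function approximation.** Polynomial guarantees are known for zero-sum games (Jin et al., 2022) and general-sum games (Ni et al., 2022; Cui et al., 2023; Wang et al., 2023; Xiong et al., 2023). These works assume a realizable model, realizable transition features, or forms of Bellman completeness. Under exogenous noise, such assumptions generally force the class to describe the noise. We show that they cannot be replaced by realizability of an exact sufficient statistic of the game.

**Representation learning with exogenous noise.** For a single agent, polynomial bounds are known in the following settings:

- deterministic or nearly deterministic latent dynamics (Efroni et al., 2022a; Levine et al., 2025);
- factored observations (Efroni et al., 2022b);
- Bellman completeness (Xie et al., 2023);
- access to resets (Mhammedi et al., 2024).

Misra et al. (2024) prove a lower bound for learning from action-free videos. We know of no earlier bounds for games in this model.

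The closest work to our algorithms is Mhammedi et al. (2024). From it we borrow randomized rounding and the use of resets to measure pointwise errors. We also use the cumulative reachability of Xie et al. (2023), and pairwise comparisons in the spirit of Xie and Jiang (2021). The lower bound uses two known devices. One is hiding latent information behind a random emission, as in Sekhari et al. (2021). The other is the representation of no-signalling kernels as *signed* mixtures of local maps (Abramsky and Brandenburger, 2011). Our work lies in finding a suitable kernel and making its mixture nonnegative.

## 2 Problem Settings

A Markov game has $M$ players, a horizon $H$, a countable observation space $\mathcal S$ and a joint action space $\mathcal A=\prod_i\mathcal A_i$ of size $A$. Its transitions are $P_h(\cdot|s,\boldsymbol a)$ and its rewards are $r_{h,i}(s,\boldsymbol a)\in[0,1]$.

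### 2.1 Solution Concepts

We use the solution concepts of Ni et al. (2022). A Markov policy is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$. Let $v_i^\pi$ be the expected total reward of player $i$, and let $\pi_{-i}$ be the marginal policy of the other players.

**Definition 2.1 (CCE, NE, CE).** Let $\pi$ be a Markov policy.

- It is an $\varepsilon$-approximate CCE if $\max_i\max_{\pi_i'}\big(v_i^{\pi_i'\times\pi_{-i}}-v_i^\pi\big)<\varepsilon$.
- It is an $\varepsilon$-approximate NE if it is also a product policy.
- It is an $\varepsilon$-approximate CE if $\max_i\max_{\omega_i}\big(v_i^{\omega_i\circ\pi}-v_i^\pi\big)<\varepsilon$, where $\omega_i\circ\pi$ replaces the recommended action $a_i$ by $\omega_{h,i}(s,a_i)$.

Every $\varepsilon$-approximate NE or CE is an $\varepsilon$-approximate CCE.

### 2.2 Exogenous Block Markov Games

**Definition 2.2 (Exogenous block Markov game).** The game has a latent state $z_h\in\mathcal Z$, with $|\mathcal Z|=Z$, and an exogenous state $\xi_h\in\Xi$. Initially these are independent. They evolve by
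$$z_{h+1}\sim T_h^\star(\cdot|z_h,\boldsymbol a_h),\qquad \xi_{h+1}\sim T_h^{\rm ex}(\cdot|\xi_h),\qquad s_h\sim o_h(\cdot|z_h,\xi_h).$$
Different pairs $(z,\xi)$ have emissions with disjoint supports, so there is a decoder with $\psi_h^\star(s_h)=z_h$. Rewards depend only on $(z_h,\boldsymbol a_h)$.

When $|\Xi|=1$, this is the block Markov game of Ni et al. (2022). In general it is a block Markov game with $Z|\Xi|$ latent states.

**Learning objective.** The learner is given a finite class $\Psi$ of decoders $\psi=(\psi_h:\mathcal S\to\mathcal Z)_{h\le H}$ with $\psi^\star\in\Psi$. It controls all players, sees the observations and rewards, and must output an $\varepsilon$-approximate equilibrium. By default it interacts through whole episodes. A learner *with resets* may also draw a fresh transition from any observation it has already visited.

## 3 Algorithm Description

Let $\mathrm{Eq}$ be a fixed deterministic rule that selects an NE, CE or CCE of a matrix game.

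### 3.1 Learning from Episodes

An equilibrium can change abruptly when the payoffs change slightly. Algorithm 1 rounds its payoff estimates, so that small estimation errors usually have no effect.

**Algorithm 1 (Rounded fitted equilibrium iteration).** Set $\eta=\varepsilon/(8H)$ and $\hat V_{H+1,i}=0$. For $h=H,\dots,1$:

1. Draw $\upsilon_h$ uniformly from $[0,1)$ and set $R_h(x)=\eta\lfloor x/\eta+\upsilon_h\rfloor$.
2. Collect $n$ fresh episodes with uniformly random joint actions.
3. For each $i$, let $\hat Q_{h,i}$ be the least-squares fit of $r_{h,i}+\hat V_{h+1,i}(s_{h+1})$ among the functions $q(\psi_h(s),\boldsymbol a)$ with $\psi\in\Psi$ and $q\in[0,2H]^{\mathcal Z\times\mathcal A}$.
4. Set $\bar Q_{h,i}=R_h(\hat Q_{h,i})$, $\hat\pi_h(s)=\mathrm{Eq}(\bar Q_h(s,\cdot))$ and $\hat V_{h,i}(s)=\mathbb E_{\boldsymbol a\sim\hat\pi_h(s)}\bar Q_{h,i}(s,\boldsymbol a)$.

Return $\hat\pi$.

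### 3.2 Learning with Resets

For this algorithm we prepend a layer with a single observation, so that the initial distribution is one of the transitions. A model $\theta=(\psi,T,r^\theta)$ is a decoder together with a game on $\mathcal Z$. Its pointwise error is
$$e_h^\theta(s)=\max_{\boldsymbol a,i}\max\Big\{\mathrm{TV}\big(\mathrm{Law}(\psi_{h+1}(s_{h+1})\,|\,s,\boldsymbol a),\,T_h(\cdot|\psi_h(s),\boldsymbol a)\big),\ \big|r_{h,i}(s,\boldsymbol a)-r_{h,i}^\theta(\psi_h(s),\boldsymbol a)\big|\Big\},$$
with the first term omitted at the last layer. Resets allow us to estimate this error.

Let $p_h^\theta(v)$ be the largest probability of reaching $v\in\mathcal Z$ at layer $h$ in the model. Let $\pi^\theta_{h,v}$ be a policy that attains it in the model, executed through $\psi$. Let $\Theta$ be the set of models with parameters on a grid, fine enough that some $\theta^\star$ with decoder $\psi^\star$ has $e^{\theta^\star}\le\eta$.

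**Algorithm 2 (Optimistic model elimination).** Set $\alpha=\varepsilon/(20H^3Z)$, $K=\lceil3Z/\alpha\rceil$ and $\eta=\alpha/(6K)$. For $k=1,\dots,K$:

1. Let $\theta_k$ maximize $\sum_{h,v}p_h^\theta(v)$ among the remaining models.
2. Let $\pi_k$ be the uniform mixture of the $HZ$ policies $\pi_{h,v}^{\theta_k}$.
3. Estimate $\mathcal E_k(\theta)=\frac1H\sum_h\mathbb E_{\pi_k}e_h^\theta(s_h)$ to within $\eta$, for all $\theta\in\Theta$.
4. If the estimate for $\theta_k$ is at most $\alpha$, return the equilibrium of $\theta_k$ computed by backward induction. Otherwise delete every model whose estimate exceeds $2\eta$.

### 3.3 Learning Zero-sum Games

Suppose $M=2$ and $r_{h,2}=1-r_{h,1}$. All values below are those of player 1.

**Algorithm 3 (Decoder tournament).**

1. For each $\psi\in\Psi$, treat $\psi_h(s)$ as a tabular state and run reward-free exploration (Lemma D.3) to get a policy $\pi^\psi$. Fit an empirical latent game to episodes of $\pi^\psi$. Compute its minimax values $Q^\psi,V^\psi$ and its minimax policies.
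2. For each $h$ and each triple $(\psi^0,\psi^+,\psi^-)$, follow $\pi^{\psi^0}$ through step $h$. Afterwards, let player 1 follow the minimax policy of $\psi^+$, and player 2 that of $\psi^-$. Let $G$ be the return from step $h$, and let $\chi$ indicate that $Q_h^{\psi^+}>Q_h^{\psi^-}$ at $(s_h,\boldsymbol a_h)$.
3. Estimate $\mathbb E[\chi(G-Q_h^{\psi^+})]$ and $\mathbb E[\chi(Q_h^{\psi^-}-G)]$ to within $\eta$. Discard $\psi^+$ if the first estimate is below $-2\eta$. Discard $\psi^-$ if the second is.

Return the minimax policies of any remaining decoder.

## 4 Theoretical Results

Our main result is the following lower bound.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $H\ge2$. There is a family of two-player exogenous block Markov games with two actions per player, $Z=8$ and $|\Xi|=256^H$. The games share the latent game, the exogenous process and a realizable decoder class of size two. Any algorithm that uses at most*
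$$(1/\varepsilon)^{(H-1)/60}$$
*episodes fails, on some game in the family and with probability more than $1/3$, to output an $\varepsilon$-approximate CCE. The same therefore holds for CE and NE.*

For constant $\varepsilon$ the bound is $2^{\Omega(H)}$. For constant $H$, the games are block Markov games of constant rank $d$, and the exponent of $1/\varepsilon$ can be any prescribed constant. So no $\mathrm{poly}(d,A,H,\log|\Psi|,1/\varepsilon)$ guarantee holds for low-rank games once the class describes only the payoff-relevant state.

The proof has the following outline. Each observation displays two labels. One is the latent state, and the other is its image under a random map supplied by the noise. We choose the law of these maps so that the two label trajectories are exactly exchangeable. The labels disagree noticeably at the first layer, but only with probability $\varepsilon^{\Omega(H)}$ at the last, where a reward could reveal which is true. In the game, each mover bets on the action of the next mover. This turns a small difference in transition probabilities into a change of behavior, layer after layer, and forces the first mover to know the true label.

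If the false label could depend on the past, a maximal coupling would give such a pair. The difficulty is that exogenous noise must be independent of the latent trajectory, and must remain so when the two labels exchange roles.

The lower bound is tight up to the constant in the exponent.

**Theorem 4.2 (PAC guarantee of Algorithm 1).** *Let $\varepsilon\le1/2$. With $(ZAMH/\varepsilon)^{O(H)}\log(2|\Psi|)$ episodes, Algorithm 1 returns an $\varepsilon$-approximate $\{\mathrm{NE},\mathrm{CE},\mathrm{CCE}\}$ with probability at least $2/3$.*

For $Z,A,M,|\Psi|$ as in Theorem 4.1 and $\varepsilon\le\min\{\varepsilon_0,1/H\}$, the minimax sample complexity is therefore $(1/\varepsilon)^{\Theta(H)}$.

The next two theorems show that the lower bound needs both episodic access and general-sum payoffs.

**Theorem 4.3 (PAC guarantee of Algorithm 2).** *With resets, Algorithm 2 uses $\mathrm{poly}(Z,A,M,H,1/\varepsilon,\log(|\Psi|/\delta))$ samples. With probability $1-\delta$, it returns an $\varepsilon$-approximate $\{\mathrm{NE},\mathrm{CE},\mathrm{CCE}\}$.*

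**Theorem 4.4 (PAC guarantee of Algorithm 3).** *In a two-player zero-sum game, Algorithm 3 uses $\mathrm{poly}(Z,A,H,|\Psi|,1/\varepsilon,\log(1/\delta))$ episodes. With probability $1-\delta$, it returns an $\varepsilon$-approximate NE.*

Theorem 4.1 is proved in Appendix B, and the other theorems in Appendix C.

## 5 Discussion and Future Works

Noise that is irrelevant to every player can raise the cost of learning a general-sum equilibrium from polynomial to $(1/\varepsilon)^{\Theta(H)}$. Resets remove this cost.

The results have three limits.

- The lower bound concerns Markov equilibria, with deviations allowed to be any function of the observation. We do not know whether history-dependent equilibria are easier to learn.
- The upper bounds are statistical and depend on the joint action space. We do not claim computational efficiency.
- We do not settle whether Theorem 4.4 holds with $\log|\Psi|$ in place of $|\Psi|$.

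## Appendix A: Additional Notations

We write $d_h^\pi$ for the law of $s_h$, or of $(s_h,\boldsymbol a_h)$, under $\pi$. We set $(P_hV)(s,\boldsymbol a)=\mathbb E[V(s_{h+1})\,|\,s,\boldsymbol a]$. Let $p_h^\star(z)$ be the largest probability of $z_h=z$ over all joint policies of the latent game. Inequalities between signed measures are pointwise. The constants in $O(\cdot)$ are absolute.

## Appendix B: Analysis of the Lower Bound

Throughout, $\kappa>0$ is smaller than a suitable absolute constant, and
$$\rho=8\kappa,\qquad B=\kappa^{-2},\qquad\gamma=B^{-12}=\kappa^{24}.$$

### B.1 The Latent Chain

Let $\mathcal Y=\{1,2,3,4\}$, $p=\sqrt{1+\kappa}$ and $q=\sqrt{1-\kappa}$. Define functions on $\mathcal Y$ by
$$f=(p,\,q,\,-q,\,-p),\qquad g=(q,\,-p,\,p,\,-q).$$
Both are bounded by 2. With $\langle\cdot\rangle$ denoting the uniform average,
$$\langle f\rangle=\langle g\rangle=\langle fg\rangle=\langle f^2g\rangle=0,\qquad\langle f^2\rangle=1.\tag{1}$$

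Let $y=(y_1,\dots,y_H)$ be the Markov chain with a uniform start and transitions $T(y'|y)=(1+\gamma f(y)g(y'))/4$. Write $f_h=f(y_h)$, $g_h=g(y_h)$ and $D_h=1+\gamma f_hg_{h+1}$, with $f_0=g_{H+1}=0$. The law of $y$ is $\mu=4^{-H}\prod_hD_h$. Each $y_h$ is uniform, and the law of $(y_m,\dots,y_H)$ is proportional to $\prod_{h\ge m}D_h$.

Let $\mathcal F$ be the set of the 256 maps $\mathcal Y\to\mathcal Y$.

**Proposition B.1 (Exchangeable noise).** *There is a probability distribution $\nu$ on $\mathcal F^H$ with the following properties. Draw $y\sim\mu$ and $F\sim\nu$ independently, and set $y_h'=F_h(y_h)$. Then:*

*(a) $(y,y')$ and $(y',y)$ have the same law;*

*(b) $\Pr(y_H\ne y_H')\le\rho^{H-1}$;*

*(c) $\nu(F)\ge\kappa/512$ whenever $F_2=\dots=F_H=\mathrm{id}$.*

We first build a self-adjoint operator on $L^2(\mu)$. We then show that it is a nonnegative mixture of coordinatewise maps.

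### B.2 Invariant Subspaces

We identify a function with the operator that multiplies by it. Let $J$ be the $4\times4$ matrix with all entries $1/4$, and let $J_h$ apply $J$ to coordinate $h$. By (1), $J_h(D_{h-1}D_h)=1$. So the conditional expectation under $\mu$ given all coordinates except $y_h$ is
$$E_h\varphi=J_h(D_{h-1}D_h\varphi).$$

Let $\mathcal V_m\subseteq L^2(\mu)$ be the space of functions of $(y_m,\dots,y_H)$, with $\mathcal V_{H+1}$ the constants. Define $\mathcal U_H=\mathrm{span}\{1,f_H\}$. For $m=H,\dots,2$, define
$$\mathcal U_{m-1}=\mathcal V_m+f_{m-1}\,\mathcal U_m+f_{m-1}D_{m-1}^{-1}\,\mathcal U_m^\perp,\tag{2}$$
where $\mathcal U_m^\perp$ is the orthogonal complement of $\mathcal U_m$ inside $\mathcal V_m$. Then $\mathcal V_{m+1}\subseteq\mathcal U_m\subseteq\mathcal V_m$.

**Lemma B.2 (Invariance).** *$E_h\mathcal U_m\subseteq\mathcal U_m$ for all $h$ and $m$.*

*Proof.* For $m=H$, the operators $E_h$ with $h<H$ fix $\mathcal U_H$, and $E_Hf_H=0$ by (1). Assume the claim for $m$. We check each summand of (2).

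- **Case $h<m-1$.** The operator $E_h$ fixes every function in $\mathcal V_{m-1}$.
- **Case $h=m-1$.** The operator $E_h$ fixes $\mathcal V_m$. For $\varphi\in\mathcal V_m$, (1) gives $E_h(f_{m-1}\varphi)=\gamma g_m\varphi\in\mathcal V_m$. It also gives $E_h(f_{m-1}D_{m-1}^{-1}\varphi)=\varphi\,J_{m-1}(D_{m-2}f_{m-1})=0$.
- **Case $h=m$.** Since $D_{m-1}$ is affine in $f_{m-1}$, we have $E_m\mathcal V_m\subseteq\mathcal V_{m+1}+f_{m-1}\mathcal V_{m+1}\subseteq\mathcal U_{m-1}$. Next, $E_m(f_{m-1}\mathcal U_m)=f_{m-1}E_m\mathcal U_m\subseteq f_{m-1}\mathcal U_m$. Finally, any $\varphi\in\mathcal U_m^\perp$ is orthogonal to $\mathcal V_{m+1}$, so
$$E_m(f_{m-1}D_{m-1}^{-1}\varphi)=f_{m-1}J_m(D_m\varphi)=f_{m-1}\,\mathbb E[\varphi\,|\,y_{m+1},\dots,y_H]=0.$$
- **Case $h>m$.** The self-adjoint operator $E_h$ preserves $\mathcal V_m$ and $\mathcal U_m$, and hence $\mathcal U_m^\perp$. It also commutes with multiplication by $f_{m-1}$ and $D_{m-1}^{-1}$. ∎

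Let $Q_m:\mathcal V_m\to\mathcal V_m$ be the orthogonal projection onto $\mathcal U_m$. Let $L=J+fJf$, the matrix with entries $(1+f(y)f(y'))/4$. By (1), $L^2=L$. Let $L_m$ apply $L$ to coordinate $m$. We show that $Q_m$ is close to $L_m$, with corrections that decay geometrically in their range.

Write $\|X\|$ for the largest absolute row sum of a matrix. For an operator $X$ on $\mathcal V_m$, set
$$\|X\|_m=\min\sum_{k=0}^{H-m+1}B^k\|X^{(k)}\|.$$
The minimum is over decompositions $X=\sum_kX^{(k)}$ in which $X^{(k)}$ is an operator on coordinates $m,\dots,m+k-1$, tensored with the identity. This norm is submultiplicative, because the range of a product is at most the larger of the two ranges. It also satisfies $\|I\|_m\le1$ and $\|I\otimes X\|_{m-1}\le B\|X\|_m$.

**Lemma B.3 (Locality).** *$\|Q_m-L_m\|_m\le1/B$ for all $m$.*

*Proof.* We have $Q_H=L_H$. Assume the claim for $m$ and work on $\mathcal V_{m-1}$. Abbreviate $Q=I\otimes Q_m$, and drop the subscript $m-1$ from $J,f,D,L$. Define
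$$X=J+f\big(Q+D^{-1}(I-Q)\big)Jf=L+f(D^{-1}-I)(I-Q)Jf,$$
$$X'=JD+fQJfD+f(I-Q)Jf=L+(J+fQJf)(D-I).$$

As $\varphi$ ranges over $\mathcal V_{m-1}$, the pair $(J\varphi,Jf\varphi)$ ranges over $\mathcal V_m\times\mathcal V_m$. So the range of $X$ is $\mathcal U_{m-1}$.

Next, $X'\varphi=0$ holds exactly when $JD\varphi$, $QJfD\varphi$ and $(I-Q)Jf\varphi$ all vanish. These conditions say that $\varphi$ is orthogonal to the three summands of (2). So the kernel of $X'$ is $\mathcal U_{m-1}^\perp$.

In the norm $\|\cdot\|_{m-1}$, the operators $J,f,L$ are $O(B)$. The operator $Q$ is $O(B^2)$ by induction, and $D^{\pm1}-I$ is $O(\gamma B^2)$. Hence $X-L$ and $X'-L$ are $O(\gamma B^7)$. Put $G=X'X+I-L$. Then $G-I$ is $O(\gamma B^8)$. By a Neumann series, $G$ is invertible and $G^{-1}-I$ is $O(\gamma B^8)$.

Since $XL=X$, we have $GL=X'X$, and therefore $(XG^{-1}X')X=XL=X$. So $XG^{-1}X'$ is the identity on $\mathcal U_{m-1}$ and is zero on $\mathcal U_{m-1}^\perp$. It therefore equals $Q_{m-1}$, and
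$$\|Q_{m-1}-L\|_{m-1}=\|XG^{-1}X'-L^2\|_{m-1}=O(\gamma B^{10})=O(B^{-2}).$$
The implied constant does not depend on $m$ or $H$, so this is at most $1/B$ for small $\kappa$. ∎

### B.3 Construction of the Noise

*Proof of Proposition B.1.* For $m\le H$, let $\Pi_m$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal U_m$. Let $\Pi_{H+1}$ project onto the constants. Set
$$\Pi=\sum_{m=1}^{H+1}\lambda_m\Pi_m,\qquad\lambda_m=(1-\rho)\rho^{m-1}\ \ (m\le H),\qquad\lambda_{H+1}=\rho^H.$$
The operator $\Pi$ is self-adjoint and $\Pi1=1$. For $F\in\mathcal F$, let $M_F$ be the matrix with $(M_F\varphi)(y)=\varphi(F(y))$. We will find $\nu\ge0$ such that
$$\Pi=\sum_{F\in\mathcal F^H}\nu(F)\,M_{F_1}\otimes\dots\otimes M_{F_H}.\tag{3}$$

**Step 1: signed representations.** Let $\mathcal K$ be the space of $4\times4$ matrices whose row sums are all equal. The matrices $M_F$ span $\mathcal K$.

By Lemma B.2, $\Pi$ commutes with each $E_h$. So it preserves the functions that do not depend on $y_h$. This means that $\Pi$ lies in the tensor product with $\mathcal K$ in position $h$ and all matrices in the other positions. Intersecting over $h$ gives $\Pi\in\mathcal K^{\otimes H}$.

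Let $u$ be the uniform distribution on $\mathcal F$, and let $\delta$ be the point mass at $\mathrm{id}$. Fix a linear map $\Lambda$, independent of $\kappa$, from $4\times4$ matrices to signed measures on $\mathcal F$, such that
$$\Lambda(I)=\delta,\qquad\Lambda(J)=u,\qquad\sum_F\Lambda(K)(F)\,M_F=K\quad\text{for all }K\in\mathcal K.$$
Such a map exists because $\delta$ and $u$ represent the linearly independent matrices $I$ and $J$. Then $\Lambda^{\otimes k}(X)$ is a signed representation of any $X\in\mathcal K^{\otimes k}$. Expanding in matrix units gives an absolute constant $C\ge1$ such that, for every operator $X$ on $k$ coordinates,
$$|\Lambda^{\otimes k}(X)|\le C^k\|X\|\,u^{\otimes k}.\tag{4}$$

**Step 2: reference measures.** On the first $j$ coordinates, let $S_j=J^{\otimes j}D_1\cdots D_{j-1}$ and $S_j'=S_jf_j$, with $S_0=1$ and $S_0'=0$. Then
$$S_{j+1}=S_j\otimes J+\gamma S_j'\otimes Jg,\qquad S_{j+1}'=S_j\otimes Jf+\gamma S_j'\otimes Jgf.$$
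In particular $S_j\in\mathcal K^{\otimes j}$. Let $\alpha_j=\Lambda^{\otimes j}(S_j)$ and $\alpha_j'=\Lambda^{\otimes j}(S_j')$. We claim that
$$\alpha_j\ge0,\qquad|\alpha_j'|\le8C\alpha_j,\qquad\alpha_j\otimes u\le2\alpha_{j+1}.\tag{5}$$
The first two bounds hold for $j=0$. If they hold for $j$, then (4) gives
$$\alpha_{j+1}\ge(1-16C^2\gamma)\,\alpha_j\otimes u\ge\tfrac12\,\alpha_j\otimes u,$$
$$|\alpha_{j+1}'|\le(2C+32C^2\gamma)\,\alpha_j\otimes u\le8C\alpha_{j+1}.$$
This proves (5). Set $\sigma_j=\alpha_j\otimes\delta^{\otimes(H-j)}$ for $0\le j\le H$.

**Step 3: error terms.** For $m\le H$, the projection $\Pi_m$ first takes the conditional expectation given $(y_m,\dots,y_H)$ and then applies $Q_m$. That conditional expectation is $S_{m-1}\otimes I+\gamma S_{m-1}'\otimes g_m$. Therefore
$$\Pi_m=S_{m-1}\otimes L_m+\mathrm{Err}_m,\qquad\mathrm{Err}_m=S_{m-1}\otimes(Q_m-L_m)+S_{m-1}'\otimes\gamma Q_mg_m.$$
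By Lemma B.3, both $Q_m-L_m$ and $\gamma Q_mg_m$ have $\|\cdot\|_m$-norm at most $1/B$. So their pieces of range $k$ have row sums at most $B^{-k-1}$ in absolute value. By (4), (5) and $2C/B\le\rho/2$,
$$|\Lambda^{\otimes H}(\mathrm{Err}_m)|\le\frac{9C}B\sum_{k=0}^{H-m+1}(\rho/2)^k\sigma_{m-1+k}.$$
Since $\lambda_m\le\rho^{m-1}$, summing over $m$ gives
$$\sum_{m\le H}\lambda_m|\Lambda^{\otimes H}(\mathrm{Err}_m)|\le\frac{18C}B\sum_{j=0}^H\rho^j\sigma_j\le\frac1{16}\sum_{j=0}^H\rho^j\sigma_j.\tag{6}$$

**Step 4: positivity.** The matrix $W=L+\kappa J-\frac12I$ has nonnegative entries, because $f(y)f(y')\ge-1-\kappa$ and $f(y)^2\ge1-\kappa$. Its row sums are equal. Hence $W=\sum_Fw(F)M_F$ for some $w\ge0$. Define
$$\nu=\Lambda^{\otimes H}\Big(\Pi-\sum_{m\le H}\lambda_m\,S_{m-1}\otimes W\otimes I\Big)+\sum_{m\le H}\lambda_m\,\alpha_{m-1}\otimes w\otimes\delta^{\otimes(H-m)}.$$
The operator in parentheses lies in $\mathcal K^{\otimes H}$, so (3) holds. The second sum is nonnegative. Using $L-W=\frac12I-\kappa J$ together with (5) and (6),
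$$\nu\ge\sum_{m\le H}\lambda_m\big(\tfrac12\sigma_{m-1}-2\kappa\sigma_m\big)+\rho^H\sigma_H-\frac1{16}\sum_{j=0}^H\rho^j\sigma_j.$$
In the first two terms, the coefficient of $\sigma_j$ is:

- $(1-\rho)/2$ for $j=0$;
- $(1-\rho)\rho^j/4$ for $0<j<H$;
- at least $3\rho^H/4$ for $j=H$.

Each is at least $\rho^j/8$. Hence $\nu\ge\frac1{16}\sum_j\rho^j\sigma_j\ge0$. Applying (3) to the constant function shows that $\nu$ has mass one.

**Step 5: the three properties.** By (3), the pair $(y,y')$ has law $\mu(y)\Pi(y,y')$. This is symmetric because $\Pi$ is self-adjoint, which proves (a).

For $m<H$, the projection $\Pi_m$ fixes every function of $y_H$. Let $\varphi_v=\mathbf 1\{y_H=v\}$. Then
$$\Pr(y_H\ne y_H')=\sum_v\langle\varphi_v,(I-\Pi)\varphi_v\rangle_\mu\le(\lambda_H+\lambda_{H+1})\sum_v\|\varphi_v\|_\mu^2=\rho^{H-1},$$
which proves (b). Finally, $\nu\ge\rho\sigma_1/16$ and $\alpha_1=u$ give (c). ∎

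### B.4 The Hard Games

**The latent game.** The latent state is $(y_h,b_h)\in\mathcal Y\times\{0,1\}$, and $y$ follows the chain above regardless of the actions. Both players have actions $\{0,1\}$. Player 1 is the *mover* at odd layers, and player 2 at even layers. Only the mover's action $a_h$ has any effect.

The bit $b_1$ is uniform. The bit $b_{h+1}$ equals $a_h$ with probability $3/4$ and $1-a_h$ otherwise, using an independent coin.

Let $a^\star(y)=\mathbf 1\{y=1\}$ and $\vartheta=\frac14\big(1+\gamma q\,\frac{p+q}2\big)$. At layer $h$, the player who is not moving receives $a_h$ if $b_h=1$, and $\vartheta$ if $b_h=0$. The mover receives $0$ for $h<H$, and $\mathbf 1\{a_H=a^\star(y_H)\}$ for $h=H$.

Since $p-q\ge\kappa$ and $q\ge4/5$,
$$|T(1|y)-\vartheta|\ge\Delta:=\gamma\kappa/10,\qquad T(1|y)>\vartheta\iff a^\star(y)=1.\tag{7}$$

**The observations.** The exogenous state is $F\sim\nu$, and it stays constant during the episode. Let $R$ be a large integer and let $\mathcal T$ be a set of $256^HR$ tags. For each $h$, fix a bijection $\varsigma_h:\mathcal F^H\times[R]\to\mathcal T$. The emission draws $j_h$ uniformly from $[R]$, sets $t_h=\varsigma_h(F,j_h)$, and outputs
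$$s_h=(y_h,\,F_h(y_h),\,b_h,\,t_h)\ \text{ in world 1},\qquad s_h=(F_h(y_h),\,y_h,\,b_h,\,t_h)\ \text{ in world 2}.$$

Decoder $\psi^k$ reads the $k$-th label and the bit, and $\Psi=\{\psi^1,\psi^2\}$. The tag determines $F$, so each world is an exogenous block Markov game with its true decoder in $\Psi$. The family in Theorem 4.1 consists of both worlds, with all choices of $\varsigma$.

Let $F^\circ$ swap $1$ and $2$ at the first layer and be the identity otherwise. Then $\nu(F^\circ)\ge\kappa/512$.

**Lemma B.4 (Equilibria must decode).** *Let $\varepsilon\le\kappa^{52}$, and let $\pi$ be an $\varepsilon$-approximate CCE of a game in the family. Let $e_h(y,b)$ be the probability, over the tag and the action, that the mover does not play $a^\star(y)$ given $(y_h,b_h,F)=(y,b,F^\circ)$. Then $e_h(y,b)\le e:=\Delta/20$ for all $h,y,b$.*

*Proof.* We use backward induction on $h$ and condition on $F=F^\circ$. We first show that $a^\star(y)$ is better for the mover than the other action by at least $\Delta/4$. At $h=H$ it is better by $1$.

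Let $h<H$, and let $V(y',b')$ be this player's value under $\pi$ at layer $h+1$, averaged over the tag. The advantage of action 1 over action 0 is
$$\tfrac12\sum_{y'}T(y'|y)\big(V(y',1)-V(y',0)\big).$$
The reward at layer $h+1$ contributes $a^\star(y')-\vartheta$ to the bracket, up to an error of $e$.

For the later rewards, couple the two continuations so that they share the trajectory of $y$. At each layer before they merge, both play $a^\star$ with probability at least $1-2e$. When they do, they can be merged from the next layer on. So the later rewards differ by at most $\sum_{k\ge1}(2e)^k\le4e$ in expectation.

The advantage is therefore within $5e/2=\Delta/8$ of $(T(1|y)-\vartheta)/2$. By (7), $a^\star(y)$ is better by at least $\Delta/4$.

Now let the mover switch to $a^\star(y)$ on the layer-$h$ observations emitted by $(y,b,F^\circ)$, and keep its own marginal of $\pi$ elsewhere. This is a valid deviation. Because only the mover's action matters, it changes the play only at those observations. They are reached with probability at least $\nu(F^\circ)/16$. Hence
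$$\frac{\nu(F^\circ)}{16}\cdot e_h(y,b)\cdot\frac\Delta4\le\varepsilon.$$
For small $\kappa$ we have $\varepsilon\le\kappa^{52}\le\nu(F^\circ)\Delta^2/1280$. It follows that $e_h(y,b)\le\Delta/20$. ∎

**Proof of Theorem 4.1.** Set $\kappa=\varepsilon^{1/52}$, and suppose the algorithm uses $N\le\varepsilon^{-(H-1)/60}$ episodes. If $\varepsilon_0$ is small, then $\rho\le\varepsilon^{1/53}$ and $N\rho^{H-1}\le0.1$. Draw the bijections $\varsigma_h$ independently and uniformly.

*The two worlds look alike.* The variables $(y,F,j)$ of all episodes do not depend on the actions, so we may draw them in advance. With probability at least $1-HN^2/R$, no index repeats within a layer. On this event, the tags of each layer are uniformly random distinct elements of $\mathcal T$, independent of the labels.

By Proposition B.1(a), the displayed pair of label trajectories has the same law in both worlds. Couple the worlds to have the same displayed labels, tags, coins and internal randomness of the algorithm. The transcripts can then differ only through a last-layer reward in an episode whose two labels disagree at that layer. By Proposition B.1(b), the laws of the output $\hat\pi$ in the two worlds are at total variation distance at most
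$$N\rho^{H-1}+2HN^2/R\le0.11$$
for large $R$.

*No output works in both.* Let $x(t)$ be the probability that player 1 plays action 1 under $\hat\pi$ at the first-layer observation $(1,2,0,t)$. Let $\bar x$ be the average of $x$ over all tags. Let $x^\circ$ be its average over the tags $\varsigma_1(F^\circ,\cdot)$.

Under $F^\circ$, this observation has $y_1=1$ in world 1 and $y_1=2$ in world 2. By Lemma B.4, success requires $x^\circ\ge0.9$ in world 1 and $x^\circ\le0.1$ in world 2.

Condition on the transcript, the output and the variables $(y,F,j)$ of all episodes. At least $R-N$ values of $\varsigma_1(F^\circ,\cdot)$ are unrevealed, and they form a uniform sample without replacement from the unseen tags. By Chebyshev's inequality, $|x^\circ-\bar x|\le0.1$ with probability at least $0.99$, once $R$ is large in terms of $N$.

The quantity $\bar x$ depends only on $\hat\pi$. So the success probabilities in the two worlds sum to at most
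$$\Pr\nolimits_1(\bar x>\tfrac12)+\Pr\nolimits_2(\bar x\le\tfrac12)+0.02\le1.13<\tfrac43.$$
Hence, for some world and some fixed $\varsigma$, the algorithm succeeds with probability less than $2/3$. ∎

## Appendix C: Analysis of the Algorithms

**Proof of Theorem 4.2.** Define an ideal recursion that uses the same offsets $\upsilon_h$. Set $V_{H+1,i}^\circ=0$, $Q_{h,i}^\circ=r_{h,i}+P_hV_{h+1,i}^\circ$ and $\bar Q_{h,i}^\circ=R_h(Q_{h,i}^\circ)$. Let $V_{h,i}^\circ(s)$ be the mean of $\bar Q^\circ_{h,i}(s,\cdot)$ under $\mathrm{Eq}(\bar Q_h^\circ(s,\cdot))$. By induction, these functions depend on $s$ only through $\psi_h^\star(s)$, and $Q_{h,i}^\circ$ takes values in $[0,2H]$. So $Q_{h,i}^\circ$ belongs to the regression class.

The function $Q_h^\circ$ is independent of $\upsilon_h$. Let $\tau=\eta/(20HZAM)$. By a union bound, with probability at least $0.9$, every value of every $Q_{h,i}^\circ$ is at distance more than $\tau$ from the jumps of $R_h$.

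The squared losses lie in $[0,16H^2]$. Let $\zeta>0$ and take $n=\tilde O\big(H^4(ZA+\log(M|\Psi|))/\zeta^2\big)$. By Hoeffding's inequality and a cover of the tables $q$, with probability at least $0.9$ all empirical losses are within $\zeta$ of their expectations. Assume both events hold.

Let $\mathcal B_h=\{s:\bar Q_h(s,\cdot)\ne\bar Q_h^\circ(s,\cdot)\}$. Let $\beta_h$ be its probability under uniform play, with $\beta_{H+1}=0$.

Outside $\mathcal B_{h+1}$ we have $\hat V_{h+1}=V_{h+1}^\circ$. So replacing $\hat V_{h+1}$ by $V_{h+1}^\circ$ changes each expected loss by at most $16H^2\beta_{h+1}$. The ideal regression target has conditional mean $Q_{h,i}^\circ$, and therefore
$$\mathbb E_{\rm unif}(\hat Q_{h,i}-Q_{h,i}^\circ)^2\le2\zeta+32H^2\beta_{h+1}.$$
If $s\in\mathcal B_h$, then $|\hat Q_{h,i}-Q_{h,i}^\circ|(s,\boldsymbol a)\ge\tau$ for some $i$ and $\boldsymbol a$. Hence $\beta_h\le\Gamma(\zeta+\beta_{h+1})$ with $\Gamma=32AMH^2/\tau^2$. This gives $\beta_h\le(2\Gamma)^H\zeta$.

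Any policy reaches $\mathcal B_h$ with probability at most $A^H\beta_h$. The Bellman residual of $\bar Q$ at $(s,\boldsymbol a)$ is at most
$$\eta+4H\,\mathbf 1\{s\in\mathcal B_h\}+3H\,P_h(\mathcal B_{h+1}|s,\boldsymbol a).$$
By Lemma D.2, the equilibrium gap of $\hat\pi$ is at most $2H\eta+14H^2(2A\Gamma)^H\zeta$. This is less than $\varepsilon$ for some $\zeta=(ZAMH/\varepsilon)^{-O(H)}$. ∎

**Proof of Theorem 4.3.** The grid can be chosen with $\log|\Theta|\le\log|\Psi|+O(HZA(Z+M)\log(Z/\eta))$. To perform step 3, draw $O(\eta^{-2}\log(K|\Theta|/\delta))$ episodes. At each visited observation, draw $\tilde O(\eta^{-2}(Z+\log(|\Psi|/\delta)))$ transitions for every joint action. By Hoeffding's inequality, all estimates are then accurate with probability $1-\delta$. The total number of samples is polynomial. On this event $\theta^\star$ is never deleted.

*Termination.* Let $d_k$ be the law of $(h,s_h)$ under $\pi_k$, with $h$ uniform. Let $\bar d_k=\max_{j\le k}d_j$ pointwise, with $\bar d_0=0$. By Lemma D.1, $\bar d_k$ has mass at most $Z$.

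If round $k$ does not stop, then $\mathcal E_k(\theta_k)\ge\alpha-\eta$. Since $\theta_k$ survived the earlier rounds, $\mathcal E_j(\theta_k)\le3\eta$ for $j<k$. Therefore
$$\sum_{h,s}(\bar d_k-\bar d_{k-1})\ge\sum_{h,s}e^{\theta_k}\Big(d_k-\sum_{j<k}d_j\Big)\ge\alpha-3K\eta=\alpha/2.$$
Since $K\alpha/2>Z$, some round stops.

*Correctness.* Let $\theta$ be the returned model, with decoder $\psi$. Write $e=e^\theta$ and $\pi_{h,v}=\pi_{h,v}^\theta$. The stopping rule gives
$$\sum_{h,v}\sum_t\mathbb E_{\pi_{h,v}}e_t(s_t)\le2\alpha H^2Z.\tag{8}$$
Define $m_h(s)=d_h^{\pi_{h,\psi_h(s)}}(s)$. By Lemma D.1, $m_h\le m_h^\star$.

Telescoping the model's reaching probabilities along the true trajectory gives
$$\Pr\nolimits_{\pi_{h,v}}(\psi_h(s_h)=v)\ge p_h^\theta(v)-\sum_t\mathbb E_{\pi_{h,v}}e_t(s_t).$$
By the choice of $\theta$,
$$\sum_{h,v}p_h^\theta(v)\ge\sum_{h,v}p_h^{\theta^\star}(v)\ge\sum_{h,z}p_h^\star(z)-\eta H^2Z.$$
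Together with (8), these bounds give $\sum_{h,s}(m_h^\star-m_h)(s)\le3\alpha H^2Z$. So, for every policy $\pi$,
$$\sum_h\mathbb E_\pi e_h(s_h)\le\sum_{h,s}m_h^\star(s)e_h(s)\le\sum_{h,s}m_h(s)e_h(s)+3\alpha H^2Z\le5\alpha H^2Z.$$
The equilibrium Q-functions of $\theta$ have Bellman residual at most $He_h(s)$ in the true game. By Lemma D.2, the equilibrium gap is at most $10\alpha H^3Z<\varepsilon$. ∎

**Proof of Theorem 4.4.** Write $\pi^\star=\pi^{\psi^\star}$, and let $\tau$ be the threshold in Lemma D.3. By Lemmas D.1 and D.3, for every policy $\pi$ and every $w:\mathcal S\times\mathcal A\to[0,H]$,
$$\mathbb E_\pi w(s_h,\boldsymbol a_h)\le2ZAH\,\mathbb E_{\pi^\star}w(s_h,\boldsymbol a_h)+HZ\tau.\tag{9}$$

Polynomially many episodes of $\pi^\star$ estimate the law of $(z_h,\boldsymbol a_h,z_{h+1})$ to within any inverse polynomial $\eta_0$ in $\ell_1$. The Bellman residual of $Q_h^{\psi^\star}$ then has mean at most $3H\eta_0$ under $\pi^\star$. Choose $\eta_0=\eta/(12ZAH^3)$ and $\tau=\eta/(2H^2Z)$. By (9), for every policy $\pi$,
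$$\sum_h\mathbb E_\pi\big|Q_h^{\psi^\star}-r_{h,1}-P_hV_{h+1}^{\psi^\star}\big|\le\eta.\tag{10}$$

If $\psi^+=\psi^\star$, then at each step after $h$, player 1 secures at least $V^{\psi^\star}$ in the matrix game $Q^{\psi^\star}$. Telescoping and (10) give $\mathbb E[\chi(G-Q_h^{\psi^\star})]\ge-\eta$. The case $\psi^-=\psi^\star$ is symmetric. So $\psi^\star$ is never discarded.

If neither $\psi^+$ nor $\psi^-$ is discarded, both tested expectations are at least $-3\eta$. Adding them gives $\mathbb E(Q_h^{\psi^+}-Q_h^{\psi^-})_+\le6\eta$. Hence every remaining $\psi$ satisfies $\mathbb E_{\pi^\star}|Q_h^\psi-Q_h^{\psi^\star}|\le12\eta$.

Apply (9) to the policy that follows $\pi$ and then picks the joint action with the largest discrepancy at step $h$. This gives
$$\mathbb E_\pi\max_{\boldsymbol a}|Q_h^\psi-Q_h^{\psi^\star}|(s_h,\boldsymbol a)\le25ZAH\eta.$$
The value of a zero-sum matrix game is 1-Lipschitz in its entries. So the total residual of $Q^\psi$ under any policy is at most $\eta+50ZAH^2\eta$. Lemma D.2 with $\eta=\varepsilon/(200ZAH^2)$ shows that the output is an $\varepsilon$-approximate NE.

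There are $H|\Psi|^3$ experiments, each of polynomial size. A union bound completes the proof. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Coverage; cf. Xie et al., 2023).** *For an observation $s$ emitted by $(z,\xi)$, let $\bar o_h(s)=\Pr(\xi_h=\xi)\,o_h(s|z,\xi)$ and $m_h^\star(s)=p_h^\star(z)\,\bar o_h(s)$. Then:*

*(a) $d_h^\pi(s)\le m_h^\star(s)$ for every history-dependent policy $\pi$;*

*(b) $\sum_sm_h^\star(s)=\sum_zp_h^\star(z)\le Z$;*

*(c) if $\pi$ is a mixture of policies that use only the latent state, then $d_h^\pi(s,\boldsymbol a)=\Pr_\pi(z_h=z,\boldsymbol a_h=\boldsymbol a)\,\bar o_h(s)$.*

*Proof.* Condition on the whole exogenous trajectory. Then $\pi$ acts as a randomized history-dependent policy of the latent game, so it reaches $z$ with probability at most $p_h^\star(z)$. This gives (a). Part (b) holds because $\bar o_h$ sums to one over the observations of each $z$. For the policies in (c), the latent states and actions are independent of the exogenous trajectory. ∎

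**Lemma D.2 (Residuals bound the equilibrium gap).** *Let $Q_{h,i}$ be bounded functions on $\mathcal S\times\mathcal A$. Let $\pi_h(s)$ be an NE, CE or CCE of the matrix game $Q_h(s,\cdot)$. Set $V_{h,i}(s)=\mathbb E_{\boldsymbol a\sim\pi_h(s)}Q_{h,i}(s,\boldsymbol a)$ and $V_{H+1,i}=0$. Then the corresponding equilibrium gap of $\pi$ is at most*
$$2\max_i\sup_{\pi'}\sum_h\mathbb E_{\pi'}\big|Q_{h,i}-r_{h,i}-P_hV_{h+1,i}\big|.$$

*Proof.* For any policy $\pi'$, telescoping gives
$$v_i^{\pi'}=\mathbb EV_{1,i}(s_1)+\sum_h\mathbb E_{\pi'}[Q_{h,i}-V_{h,i}]+\sum_h\mathbb E_{\pi'}[r_{h,i}+P_hV_{h+1,i}-Q_{h,i}].$$
The middle sum is zero for $\pi'=\pi$. It is at most zero when $\pi'$ is an allowed deviation of player $i$. Subtracting the two identities proves the claim. ∎

**Lemma D.3 (Reward-free exploration; Jin et al., 2020, Theorem 3.3).** *There is an algorithm with the following guarantee in any tabular MDP with $Z$ states, $A$ actions and horizon $H$. It uses $\mathrm{poly}(Z,A,H,1/\tau,\log(1/\delta))$ episodes and outputs a mixture $\pi$ of Markov policies. With probability $1-\delta$,*
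$$p_h^\star(z)\le2ZAH\,\Pr\nolimits_\pi(z_h=z,\ \boldsymbol a_h=\boldsymbol a)$$
*for all $\boldsymbol a$ and all $(h,z)$ with $p_h^\star(z)\ge\tau$.*
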